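# Constant-Factor Maximization of the Smallest Grounded Laplacian Eigenvalue for All Budgets in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the choice of $k$ grounded nodes that maximizes the smallest eigenvalue of the grounded Laplacian matrix. The graph is connected and undirected, with $n$ nodes, $m$ edges and edge weights between $1$ and $\mathrm{poly}(n)$. We give a randomized algorithm that, with high probability, attains a constant fraction of the optimum without exceeding the budget. It solves the problem for all budgets $k$ together in total time $\tilde O(m)$. In the same time, for any given $\epsilon\in(0,1]$, we compute one node ranking whose top $\lfloor(1+\epsilon)k\rfloor$ nodes attain an $\Omega(\epsilon^2)$ fraction of the optimum for $k$ nodes, for every $k$. No ranking can guarantee more than an $O(\epsilon)$ fraction on all graphs. The constants in our guarantees are absolute but very small.**

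***Index Terms*—Grounded Laplacian, pinning control, leader selection, approximation algorithm, nearly linear time, node ranking.**

## I. Introduction

When the nodes of a set $S$ are held at a fixed value, diffusion on the rest of a network is governed by the grounded Laplacian matrix. Its smallest eigenvalue $\lambda(S)$ is the convergence rate of leader-follower consensus and a standard measure of a pinning scheme [1]–[3]. Let $\lambda_k^*$ be the largest value of $\lambda(S)$ over sets of $k$ nodes.

Wang, Zhou, Zhang and Chen [1] sought a way to select these nodes in very large networks. They showed that the problem is NP-hard and not submodular, and gave an $\tilde O(km)$-time heuristic with no approximation guarantee. They also observed that optimal sets for consecutive budgets can be unrelated, and argued that selecting the top nodes of a centrality ranking cannot work well for large $k$. Two questions remain. Can a scalable algorithm be provably close to optimal? Can one ranking serve every budget?

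We answer both for connected undirected graphs with polynomially bounded weights. Our algorithms are randomized and succeed with high probability.

- **Selection (Theorem 6.5).** In $\tilde O(m)$ total time we find, for every $k$, a set of at most $k$ nodes with $\lambda(S)=\Omega(\lambda_k^*)$. The algorithm solves only $O(\log^5 n)$ linear systems, however large $k$ is.
- **Ranking (Theorem 7.2).** Given $\epsilon\in(0,1]$, in $\tilde O(m)$ time we find a ranking whose top $\lfloor(1+\epsilon)k\rfloor$ nodes achieve $\Omega(\epsilon^2\lambda_k^*)$ for every $k$. Both the slack $\epsilon$ and a polynomial loss in $\epsilon$ are necessary (Proposition 4.1).

The method compares the electrical capacity of each node at two rates, a target $t$ and a much smaller rate $q$. If the capacity falls sharply between them, every set with eigenvalue at least $t$ has a node close to this one, and we can charge one node to the other. The remaining nodes are treated in decreasing order of capacity. For them, the gap between $t$ and $q$ absorbs all constant losses in the count. Both arguments allow nodes to be inserted in large random batches, which removes the factor $k$ from the running time.

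## II. Related Works

Bounds on $\lambda(S)$ and selection rules based on them appear in [2], [3]. Optimal leaders can be found in polynomial time on paths and rings [4]. Clark et al. [5] reach a prescribed eigenvalue by submodular covering. Their set can exceed the minimum size by a logarithmic factor that depends on the matrix, and they leave the fixed-budget problem for future work. The closest work to ours is [1]. We know of no published constant-factor guarantee for general graphs.

More is known for neighboring objectives. Sums and maxima of effective resistances to $S$ are treated in [6], [7]. For the cut analogue of $\lambda(S)$, John, Meierhans and Probst Gutenberg [8] obtain an $\tilde O(\log^{1.5}n)$-approximation. They use a dynamic program of cost $O(nk^2)$ and leave scaling to massive graphs open.

We use several known ideas. Guessing a target and charging selected nodes to distinct optimal nodes follows Hochbaum and Shmoys [9]. Lemma 5.1 is a capacity inequality in the tradition of Maz'ya [10]. Lemma 5.3 is a weighted form of Hayes's bound on the spectral radius [11]. The sampling in Algorithm 1 is modeled on Luby's independent set algorithm [12]. Building a ranking from nested solutions follows work on incremental clustering [13], [14].

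## III. Preliminary

### A. Notations and graph

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, $m$ edges and weights $w_{xy}\in[1,W]$, where $W\le n^{O(1)}$. Let $L$ be its Laplacian matrix. For $g\in\mathbb R^V$ and $q>0$, put
$$\mathcal E(g)=g^\top Lg=\sum_{\{x,y\}\in E}w_{xy}(g(x)-g(y))^2,\qquad \mathcal E_q(g)=\mathcal E(g)+q\|g\|^2 .$$
We write $S+v$ for $S\cup\{v\}$ and $g_+$ for $\max(g,0)$. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with probability at least $1-n^{-C}$ for any desired constant $C$.

The grounded Laplacian $L(S)$ is $L$ with the rows and columns of $S$ deleted. Its smallest eigenvalue is $\lambda(S)$, and we set $\lambda(V)=\infty$. Thus $\lambda(S)\ge t$ exactly when $\mathcal E(g)\ge t\|g\|^2$ for all $g$ vanishing on $S$. In particular, $\lambda$ is monotone. For $\emptyset\ne S\ne V$,
$$n^{-2}\le\lambda(S)<nW. \tag{1}$$
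Indeed, if $g$ vanishes on $S$, Cauchy–Schwarz along a path to $S$ gives $g(x)^2\le n\mathcal E(g)$. The upper bound holds because all diagonal entries of $L$ are below $nW$.

### B. Killed random walk and capacity

Fix $q>0$. Let $G_S$ be $(L(S)+qI)^{-1}$, extended by zeros to $V\times V$. The *capacity* of a node at rate $q$ is
$$c_q(v)=1/G_\emptyset(v,v)=\min\{\mathcal E_q(g):g(v)=1\}\in[q,qn].$$
The capacity $c_t(v)$ is defined in the same way at rate $t$. All other quantities below refer to rate $q$.

Let $\xi$ be the continuous-time walk with jump rates $w_{xy}$, let $\tau_S\ge0$ be its hitting time of $S$, and let $\zeta$ be an independent exponential time of rate $q$. Then $G_S(x,y)$ is the expected time that the walk from $x$ spends at $y$ before $\tau_S\wedge\zeta$. For $U\subseteq V$ and $v\notin S$, define
$$f_{S,U}(x)=q(G_S\mathbf 1_U)(x)=\mathbb P_x(\zeta<\tau_S,\ \xi_\zeta\in U),\qquad a_S=f_{S,V},$$
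$$\varphi_{S,v}(x)=\frac{G_S(x,v)}{G_S(v,v)}=\mathbb P_x(\tau_v<\tau_S\wedge\zeta).$$
We call $f_{S,U}(x)$ the *score* of $x$. These functions take values in $[0,1]$ and vanish on $S$. They do not increase when $S$ grows or $U$ shrinks.

*Lemma 3.1:* For $Z$ disjoint from $S$ and $v\notin S$,
$$f_{S,U}(x)-f_{S\cup Z,U}(x)=\mathbb E_x\big[f_{S,U}(\xi_{\tau_Z});\ \tau_Z<\tau_S\wedge\zeta\big], \tag{2}$$
$$a_S(v)/c_q(v)\le G_S(v,v)\le 1/c_q(v), \tag{3}$$
$$\mathcal E(f_{S,U})\le q|U|. \tag{4}$$

*Proof.* Equation (2) is the strong Markov property at $\tau_Z$. The same property at $\tau_S$ gives
$$G_\emptyset(v,v)-G_S(v,v)=\mathbb E_v[G_\emptyset(\xi_{\tau_S},v);\ \tau_S<\zeta].$$
Since $0\le G_\emptyset(y,v)\le G_\emptyset(v,v)$, this lies between $0$ and $(1-a_S(v))G_\emptyset(v,v)$, which proves (3). Finally, $\mathcal E_q(f_{S,U})=q\mathbf 1_U^\top f_{S,U}\le q|U|$. □

### C. Numerical estimates

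Let $M$ be a symmetric, diagonally dominant, positive definite matrix with $O(m)$ nonzero entries and polynomially bounded condition number. Given $b$ and $\delta$, the solver of [15] returns, with high probability and in time $\tilde O(m\log(1/\delta))$, a vector $x$ with $\|x-M^{-1}b\|_M\le\delta\|M^{-1}b\|_M$. Here $\|x\|_M^2=x^\top Mx$.

*Lemma 3.2:* Suppose that $q$ and $1/q$ are at most $n^{O(1)}$. With high probability, each of the following can be computed with $O(\log n)$ solves in $\tilde O(m)$ time:

1. all scores $f_{S,U}(v)$, within additive error $0.005$;
2. all capacities $c_q(v)$, within a factor $1\pm0.01$;
3. for a given $X\subseteq V\setminus S$, all sums $\sigma_X(v)=\sum_{x\in X}\varphi_{S,x}(v)$ with $v\in X$, within a factor $1\pm0.001$.

*Proof.* Let $M=L(S)+qI$. For polynomially bounded $b$, one solve gives $M^{-1}b$ with any inverse-polynomial entrywise error. This gives item 1.

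Write $M=H^\top H$, where $H$ is the weighted incidence matrix restricted to the columns outside $S$, stacked on $\sqrt qI$. Then $G_S(v,v)=\|HM^{-1}e_v\|^2\ge 1/(nW+q)$. As in [16], a Johnson–Lindenstrauss matrix $Q$ with $O(\log n)$ rows preserves all these squared norms within any fixed relative error, with high probability. Computing $QHM^{-1}$ takes $O(\log n)$ solves. Taking $S=\emptyset$ gives item 2.

For item 3, use the estimated diagonal in $\sigma_X=G_S\sum_{x\in X}e_x/G_S(x,x)$ and solve once more. All terms are nonnegative and $\sigma_X\ge1$ on $X$, so the relative error is preserved up to the solver's error. □

A tilde denotes an estimate. In the analysis we replace any inaccurate estimate by the exact value. With high probability this does not change the run.

## IV. Problem Formulation

### A. Problem statement

*Problem 1 (Selection):* For each $1\le k<n$, find a set $S$ with $|S|\le k$ such that $\lambda(S)/\lambda_k^*$ is large.

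*Problem 2 (Ranking):* Given $\epsilon$, order the nodes so that, for all $1\le k<n$, the first $\min\{n,\lfloor(1+\epsilon)k\rfloor\}$ nodes achieve a large fraction of $\lambda_k^*$.

By monotonicity, a solution of Problem 1 may be padded to exactly $k$ nodes.

### B. Limits of approximation

Some constant loss is unavoidable, as the vertex cover reduction in [1] shows. In a 3-regular graph, a vertex cover has $\lambda(S)=3$. Any other set leaves both ends of some edge ungrounded, so $\lambda(S)\le2$. Hence it is NP-hard to guarantee a ratio above $2/3$.

The fast heuristic of [1] can lose a polynomial factor. For $k=1$ it selects a node of maximum degree. Take a complete binary tree with $N$ nodes and root $z$. Join $z$ to a new node $u$ by a path of $\ell=\lceil\sqrt N\rceil$ edges, and attach three leaves to $u$. The heuristic selects $u$.

The vector that is $1$ on the binary tree, linear along the path, and $0$ on $u$ and its leaves shows that $\lambda(\{u\})\le1/(\ell N)$. On the other hand, row $x$ of $L(\{z\})^{-1}$ has sum $\sum_e n_e$, where $e$ ranges over the path from $x$ to $z$ and $n_e$ counts the nodes that $e$ separates from $z$. This sum is $O(N)$, so $\lambda(\{z\})=\Omega(1/N)$. The ratio achieved is $O(n^{-1/2})$.

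### C. Rankings need slack

The following example is also noted in [8] for the cut objective.

*Proposition 4.1:* For $0<\epsilon<1/2$, there is a graph on which no ranking achieves a fraction above $2\epsilon$ in Problem 2. For $\epsilon=0$, no positive constant fraction is achievable on all graphs.

*Proof.* Take a star with $\ell\ge2$ leaves, where $\epsilon\ell<1$. Then $\lambda_1^*=1$ and $\lambda_\ell^*=\ell$, and neither budget is allowed an extra node. If a leaf is ranked first, the all-ones test vector shows that it achieves at most $1/\ell$. If the center is first, the top $\ell$ nodes omit a leaf and achieve $1$. In both cases the fraction is at most $1/\ell$. Take $\ell=\lceil1/\epsilon\rceil-1$ when $\epsilon>0$, and let $\ell\to\infty$ when $\epsilon=0$. □

## V. Capacity-Based Analysis

### A. What every good set contains

*Lemma 5.1:* If $\lambda(T)\ge t$ and $g:V\to[0,1]$, then
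$$t\|g\|^2\le2\mathcal E(g)+4\sum_{y\in T:\,g(y)>0}c_t(y).$$

*Proof.* Let $T'=\{y\in T:g(y)>0\}$ and $C=\sum_{y\in T'}c_t(y)$. For $y\in T'$, choose $h_y\ge0$ with $h_y(y)=1$ and $\mathcal E_t(h_y)=c_t(y)$. Let $h=\max_{y\in T'}h_y$, with $h=0$ if $T'$ is empty. We have $h^2\le\sum_y h_y^2$ and $(h(x)-h(x'))^2\le\sum_y(h_y(x)-h_y(x'))^2$. Therefore $\mathcal E_t(h)\le C$.

The function $u=(g-h)_+$ vanishes on $T$, so $t\|u\|^2\le\mathcal E(u)\le\mathcal E(g-h)$. Since $0\le g\le u+h$,
$$\sqrt t\,\|g\|\le\sqrt{\mathcal E(g)}+\sqrt{\mathcal E(h)}+\sqrt t\,\|h\|\le\sqrt{\mathcal E(g)}+\sqrt{2C}.$$
Squaring gives the claim. □

For $v\notin S$, call $y\in T$ a *partner* of $v$ if $\varphi_{S,v}(y)>0.9$.

*Lemma 5.2:* Suppose that $\lambda(T)\ge t$ and $a_S(v)\ge0.12$. Let $P$ be the set of partners of $v$. Then
$$c_t(v)\le250\,c_q(v)+4\sum_{y\in P}c_t(y). \tag{5}$$
Moreover, every $y\in P$ satisfies
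$$a_S(y)>0.9\,a_S(v)>0.1,\qquad a_{S+v}(y)<0.1,\qquad c_q(y)\le10\,c_q(v). \tag{6}$$

*Proof.* Write $\varphi=\varphi_{S,v}$ and $g=10(\varphi-0.9)_+$. Then $0\le g\le1$, $g(v)=1$, and $g$ vanishes on $S$. As $g$ is a nondecreasing $10$-Lipschitz function of $\varphi$, comparison on each edge gives $\mathcal E(g)\le10\,g^\top L\varphi$. Outside $S$ we have $(L+qI)\varphi=e_v/G_S(v,v)$. By (3),
$$\mathcal E(g)\le10\,g^\top(L+qI)\varphi=\frac{10}{G_S(v,v)}\le\frac{10\,c_q(v)}{0.12}.$$
Lemma 5.1 gives $c_t(v)\le\mathcal E_t(g)\le3\mathcal E(g)+4\sum_{y\in P}c_t(y)$, which proves (5).

By (2), $a_S(y)\ge\varphi(y)a_S(v)$. The events defining $a_{S+v}(y)$ and $\varphi(y)$ are disjoint, so $a_{S+v}(y)\le1-\varphi(y)$. Finally, by (3) and the symmetry of $G_S$,
$$\frac1{c_q(y)}\ge G_S(y,y)\ge G_S(y,v)=\varphi(y)G_S(v,v)\ge\frac{0.108}{c_q(v)}.$$
This proves (6). □

### B. A certificate for the eigenvalue

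*Lemma 5.3:* Let $K=qG_S$. Suppose that $V$ has a total order with $\sum_{y\succeq x}K(x,y)\le0.41$ for every $x$. Then $\lambda(S)\ge q/64$.

*Proof.* We may assume $S\ne V$. The matrix $K$ is symmetric and nonnegative, with row sums at most $1$. Put $b_x=\sum_{y\succeq x}K(x,y)$. For $x\prec y$, use $2u_xu_y\le1.2u_x^2+u_y^2/1.2$. This yields, for every $u\in\mathbb R^V$,
$$u^\top Ku\le\sum_x\Big(1.2\,b_x+\frac{1-b_x}{1.2}\Big)u_x^2\le0.984\,\|u\|^2.$$
The largest eigenvalue of $K$ is $q/(q+\lambda(S))$, and $0.984<64/65$. □

## VI. Nearly Linear Time Approximation Algorithm

The algorithm maintains a growing set $S$ and a shrinking set $U$, so scores never increase. We first give a routine that lowers the scores of a whole list of candidates while inserting only nodes of large score.

### A. Batch insertion

**Algorithm 1: SWEEP$(Y,\alpha)$**

*Input:* candidates $Y\subseteq V$; a threshold $\alpha\in\{0.15,0.2\}$; the current $S,U,q$.
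*Output:* an enlarged set $S$.

To *clean* $Y$ means to estimate the current scores and delete from $Y$ every node whose estimate is below $\alpha-0.005$.

1. Clean $Y$.
2. For $\Delta=2^{\lceil\log_2n\rceil},\dots,4,2,1$, repeat the following round $R=\Theta(\log n)$ times.
   - Form $X$ by sampling each node of $Y$ independently with probability $p=1/(200\Delta)$.
   - Add $Z=\{v\in X:\tilde\sigma_X(v)\le1.015\}$ to $S$.
   - Clean $Y$.

In the analysis, the nodes of $Z$ are inserted one at a time in an arbitrary order.

*Lemma 6.1:* SWEEP uses $O(\log^3n)$ solves and has the following properties.

(a) Each inserted node has score at least $\alpha-0.03$ just before its insertion.

(b) With high probability, every node of the input list ends with score at most $\alpha$.

(c) If $\alpha=0.2$, the inserted nodes satisfy $\sum_vc_q(v)\le35\,q|U|$.

*Proof.* There are $O(\log^2n)$ rounds, each with $O(\log n)$ solves. At the start of a round, all nodes of $Y$ have score at least $\alpha-0.01\ge0.14$. In particular, $Y\cap S=\emptyset$.

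(a) Every $v\in Z$ has $\sigma_X(v)\le1.02$, and its own term in this sum is $1$. By a union bound, the walk from $v$ hits $Z\setminus\{v\}$ before $\tau_S\wedge\zeta$ with probability at most $0.02$. By (2), the other nodes of the batch lower the score of $v$ by at most $0.02$.

(b) For $v\in Y$, let $d(v)=\sum_{x\in Y}\varphi_{S,x}(v)$. This lies in $[1,n]$ and does not increase from round to round. Suppose that $d\le\Delta$ on $Y$ when the rounds with parameter $\Delta$ begin. We show that, with high probability, $d\le\Delta/2$ on $Y$ when they end.

Consider one round and let $Z_0=\{x\in X:\sigma_X(x)\le1.01\}$. Then $Z_0\subseteq Z$. Given $x\in X$, the mean of $\sigma_X(x)-1$ is at most $p\Delta=0.005$. By Markov's inequality, each $x\in Y$ lies in $Z_0$ with probability at least $p/2$.

Fix $v\in Y$. The sum $\sum_{x\in Z_0}\varphi_{S,x}(v)$ is the expected number of distinct nodes of $Z_0$ visited before $\tau_S\wedge\zeta$. Restarting the walk at the first such node gives
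$$\sum_{x\in Z_0}\varphi_{S,x}(v)\le1.01\,\mathbb P_v(\tau_{Z_0}<\tau_S\wedge\zeta).$$
By (2) and monotonicity, the score of $v$ drops by at least
$$0.14\,\mathbb P_v(\tau_{Z_0}<\tau_S\wedge\zeta)\ge\tfrac18\sum_{x\in Z_0}\varphi_{S,x}(v).$$
If $d(v)>\Delta/2$, the expected drop is at least $p\,d(v)/16\ge1/6400$.

Let $F$ equal the score of $v$ while $v\in Y$ and $d(v)>\Delta/2$, and let $F=0$ afterwards. Since $F\le1$, its conditional mean after a round is at most $(1-1/6400)F$. A nonzero $F$ is at least $0.14$. So after $R$ rounds, $\mathbb P(F\ne0)\le8e^{-R/6400}$. A union bound over $v$ and $\Delta$ proves the claim when $R$ is a large enough multiple of $\log n$.

After the rounds with $\Delta=1$, the list $Y$ is empty, because $d\ge1$ on $Y$. Each node had score below $\alpha$ when it was deleted.

(c) The potential $\sum_{x\in U}f_{S,U}(x)$ lies in $[0,|U|]$. By (2), (3) and part (a), inserting $v$ lowers it by
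$$f_{S,U}(v)\sum_{x\in U}\varphi_{S,v}(x)=\frac{f_{S,U}(v)^2}{q\,G_S(v,v)}\ge\frac{0.17^2\,c_q(v)}{q}\ge\frac{c_q(v)}{35q}.$$
Summing over the insertions proves (c). □

### B. Selection for one target

The next algorithm receives a target $t$ and no budget. The set $B$ is needed only for rankings, and is empty in Problem 1.

**Algorithm 2: GROUND$(t,B,\rho)$**

*Input:* a target $t>0$; a set $B\subseteq V$; a parameter $\rho\ge300$.
*Output:* a set $S\subseteq V$.

1. Set $q=t/(15000\rho)$, $S=\emptyset$ and $U=V$.
2. Estimate all capacities at rates $t$ and $q$. Put $r(v)=\tilde c_t(v)/\tilde c_q(v)$ and $j(v)=\lfloor\log_2\tilde c_q(v)\rfloor$.
3. *Phase 1.* Run SWEEP$(\{v\in B:r(v)\ge300\},\,0.15)$.
4. *Phase 2.* Run SWEEP$(\{v\in V:r(v)\ge\rho\},\,0.2)$.
5. *Phase 3.* For each nonempty class $V_j=\{v:j(v)=j\}$, in decreasing order of $j$:
   - *Peel.* Repeat $J=\lfloor\log_{3/2}n\rfloor+1$ times: estimate the scores, and remove from $U$ all nodes whose estimate is below $0.405$.
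   - Run SWEEP$(V_j,\,0.2)$.
6. Return $S$.

We assume that $t$, $1/t$ and $\rho$ are at most $n^{O(1)}$. Since $c_q(v)\in[q,qn]$, there are $O(\log n)$ classes. We work on the high-probability event that Lemma 6.1(b) holds for every sweep. The accuracy of the estimates gives
$$0.98\,r(v)\le c_t(v)/c_q(v)\le r(v)/0.98. \tag{7}$$

Fix any set $T$ with $\lambda(T)\ge t$.

*Lemma 6.2:* Let $C$ be the sum of $c_t(y)$ over the nodes $y\in T$ whose score exceeds $0.2$ just before a Peel step. After that step, $|U|\le100\,C/t$.

*Proof.* Consider one repetition, which replaces $U$ by $U'$. Let $g=\frac54(f_{S,U}-0.2)_+$. Then $0\le g\le1$, and $\mathcal E(g)\le2q|U|$ by (4). On $U'$ we have $f_{S,U}\ge0.4$, hence $g\ge1/4$. Every $y\in T$ with $g(y)>0$ is counted in $C$. Lemma 5.1 now gives
$$|U'|\le64\,(q/t)\,|U|+64\,C/t.$$
If $|U|>100\,C/t$, the right side is at most $\frac23|U|$. If this inequality on $|U|$ still held after $J$ repetitions, we would have $0<|U|\le(2/3)^Jn<1$, which is impossible. □

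Let $N_i$ be the number of nodes inserted in Phase $i$. For a node $v$ inserted in Phase 1 or 2, let $P(v)\subseteq T$ be its partners with respect to the set $S$ just before its insertion. Let $A$ be the set of nodes of $T$ whose score exceeds $0.2$ at the end of Phase 2.

*Lemma 6.3:* The sets $P(v)$ are nonempty, pairwise disjoint, and disjoint from $A$. Moreover,
$$N_3\le\frac1\rho\sum_{y\in A}r(y). \tag{8}$$

*Proof.* In Phases 1 and 2 we have $U=V$, so the score is $a_S$. An inserted node has $a_S(v)\ge0.12$ by Lemma 6.1(a), and $c_t(v)\ge294\,c_q(v)$ by (7). Thus (5) forces $P(v)\ne\emptyset$. By (6), inserting $v$ takes the score of each partner from above $0.1$ to below $0.1$. This happens at most once to any node, and such a node is not in $A$.

Now consider class $j$ in Phase 3. All higher classes have been swept. Hence a node $y\in T$ with score above $0.2$ lies in $A$ and has $j(y)\le j$. It satisfies $c_t(y)\le r(y)2^{j(y)+1}/0.99$. Every $v\in V_j$ has $c_q(v)\ge2^j/1.01$. By Lemmas 6.1(c) and 6.2, the sweep of $V_j$ inserts at most
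$$\frac{1.01}{2^j}\cdot35q\cdot\frac{100}{t}\sum_{y\in A:\,j(y)\le j}\frac{r(y)\,2^{j(y)+1}}{0.99}$$
nodes. Sum over $j$ and use $\sum_{j\ge j(y)}2^{j(y)+1-j}=4$. This gives $N_3\le15000\,(q/t)\sum_{y\in A}r(y)$, which is (8). □

*Theorem 6.4:* Suppose that $t$, $1/t$ and $\rho\ge300$ are at most $n^{O(1)}$. GROUND$(t,B,\rho)$ uses $O(\log^4n)$ solves and $\tilde O(m)$ time. With high probability its output satisfies
$$\lambda(S)\ge10^{-6}\,t/\rho,\qquad\text{and}\qquad |S|\le|T|\ \text{ for every $T$ with }\lambda(T)\ge t.$$

*Proof.* There are $O(\log n)$ sweeps and $O(\log^2n)$ peeling repetitions, which gives the cost.

After Phase 2, every node with $r(y)\ge\rho$ has score at most $0.2$. So $r<\rho$ on $A$, and (8) gives $N_3\le|A|$. Lemma 6.3 also gives $N_1+N_2\le|T|-|A|$. Hence $|S|\le|T|$.

For the eigenvalue, order the nodes by the time they leave $U$. Put those that never leave last, and break ties arbitrarily. If $x$ leaves $U$, its score just before is below $0.41$, and at that moment $U$ contains all $y\succeq x$. If $x$ never leaves, the final $U$ contains all $y\succeq x$, and the final score of $x$ is at most $0.2$ because its class was swept. The entries of $G_S$ do not increase as $S$ grows. Thus the final $S$ satisfies the hypothesis of Lemma 5.3, and $\lambda(S)\ge q/64\ge10^{-6}t/\rho$. □

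### C. All budgets at once

*Theorem 6.5:* Let $\mathcal G$ be a connected undirected graph with weights in $[1,n^{O(1)}]$. A randomized algorithm using $O(\log^5n)$ solves and $\tilde O(m)$ time outputs a list of $O(\log n)$ node sets with the following property. With high probability, for every $1\le k<n$, the list contains a set of size at most $k$, and the first such set $S$ satisfies
$$\lambda(S)\ge10^{-9}\,\lambda_k^*.$$

*Proof.* Let $t_i=2^{-i}nW$ for $i=0,1,\dots$, stopping at the first value that is at most $n^{-2}$. Output the sets $S_i=\text{GROUND}(t_i,\emptyset,300)$ in this order.

Fix $k$. By (1), some index $i^*$ has $\lambda_k^*/2<t_{i^*}\le\lambda_k^*$. Theorem 6.4, with $T$ an optimal set of $k$ nodes, gives $|S_{i^*}|\le k$. The first set of size at most $k$ therefore has an index $i\le i^*$, and
$$\lambda(S_i)\ge\frac{10^{-6}\,t_{i^*}}{300}\ge10^{-9}\lambda_k^*.\qquad□$$

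*Remark 6.6:* Apart from the solves, the algorithm needs only sparse matrix-vector products, coordinatewise operations and sorting. With the parallel solver of [17], it has $\tilde O(m)$ work and polylogarithmic depth.

## VII. One Ranking for All Budgets

The sets in Theorem 6.5 need not be nested. Phase 1 corrects this by reusing nodes of a set $B$ computed for a larger target. The next lemma shows that each new node then replaces many nodes of $B$.

*Lemma 7.1:* Let $\epsilon\in[1/n,1]$, $D=1+1/\epsilon$ and $\rho=13000D$. Let $t$ be as in Theorem 6.4 and suppose that $\lambda(B)\ge t$. With high probability, $S=\text{GROUND}(t,B,\rho)$ satisfies
$$|S\setminus B|\le\epsilon\,(|B|-|S|).$$

*Proof.* Apply Lemma 6.3 with $T=B$. After Phase 1, any node $y\in B$ with score above $0.15$ has $r(y)<300$. This holds for all $y\in A$, so (8) gives $DN_3\le|A|$.

Let $v$ be inserted in Phase 2. Its score just before insertion is at least $0.17$. By (6), each $y\in P(v)$ then has score above $0.153$, so $r(y)<300$. By (7) and (6),
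$$c_t(y)\le307\,c_q(y)\le3070\,c_q(v).$$
Since $r(v)\ge\rho$, inequalities (5) and (7) give
$$12740\,D\le250+12280\,|P(v)|.$$
Hence $|P(v)|\ge D$.

The sets $P(v)$ and $A$ are disjoint subsets of $B$, so $|B|\ge N_1+D(N_2+N_3)$. Subtracting $|S|=N_1+N_2+N_3$ gives $|B|-|S|\ge(N_2+N_3)/\epsilon$. All nodes inserted in Phase 1 belong to $B$, so $|S\setminus B|\le N_2+N_3$. □

*Theorem 7.2:* There is an absolute constant $c>0$ with the following property. Given a connected undirected graph with weights in $[1,n^{O(1)}]$ and $\epsilon\in(0,1]$, a randomized $\tilde O(m)$-time algorithm outputs a ranking of $V$. With high probability, for every $1\le k<n$, its first $\min\{n,\lfloor(1+\epsilon)k\rfloor\}$ nodes contain a set $S$ with
$$|S|\le k\qquad\text{and}\qquad\lambda(S)\ge c\,\epsilon^2\lambda_k^*.$$
In particular, this prefix itself achieves at least $c\,\epsilon^2\lambda_k^*$.

*Proof.* We may assume $\epsilon\ge1/n$, since $\lfloor(1+1/n)k\rfloor=k$ for all $k<n$. Take $\rho$ as in Lemma 7.1, and put $\theta=10^{-6}/\rho=\Theta(\epsilon)$. Let $t_i=\theta^inW$, and let $I$ be the first index with $t_I\le n^{-2}$. Starting from $S_{-1}=V$, compute
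$$S_i=\text{GROUND}(t_i,S_{i-1},\rho),\qquad i=0,\dots,I.$$
There are $O(\log n)$ calls, all with polynomially bounded parameters. Theorem 6.4 gives $\lambda(S_i)\ge t_{i+1}$, so Lemma 7.1 applies to every call.

Rank the nodes of $S_I$ first, then the unranked nodes of $S_{I-1}$, and so on through $S_{-1}$. Each union $Q_i=S_i\cup\dots\cup S_I$ is a prefix of this ranking. By Lemma 7.1,
$$|Q_i|\le|S_i|+\sum_{j=i+1}^I|S_j\setminus S_{j-1}|\le|S_i|+\epsilon\sum_{j=i+1}^I\big(|S_{j-1}|-|S_j|\big)\le(1+\epsilon)|S_i|.$$

Fix $k$. By (1), some $i$ has $\theta\lambda_k^*<t_i\le\lambda_k^*$. Theorem 6.4 gives $|S_i|\le k$ and $\lambda(S_i)\ge\theta t_i\ge\theta^2\lambda_k^*$. Finally, $S_i\subseteq Q_i$ and $|Q_i|\le\lfloor(1+\epsilon)k\rfloor$. □

## VIII. Conclusions

On connected undirected graphs with polynomially bounded weights, the smallest grounded Laplacian eigenvalue can be maximized within a constant factor, for all budgets together, in randomized nearly linear time. The running time is optimal up to logarithmic factors, and an approximation scheme would solve an NP-hard problem. A single ranking also gives a constant factor for every budget once any fixed positive slack is allowed, and this fails without slack.

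These are worst-case results. The constants are too small to be practical bounds, and we have neither optimized them nor run experiments. Two questions remain open: the best ratio attainable in nearly linear time, and the best fraction for rankings, which lies between $\Omega(\epsilon^2)$ and $O(\epsilon)$.
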